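# Optimal Dividends and Reinsurance for Collaborating Business Lines under Model Uncertainty That No Single Line Can Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an insurer whose business lines have diffusion reserves, buy cheap proportional reinsurance, and share capital at no cost. The model of each line, taken alone, is exactly right, and so are the instantaneous correlations. What is uncertain is how the lines lead and lag one another. We ask how much of the gain from collaboration can still be guaranteed. For any number of lines, we find the exact exponent with which the robust value of dividends vanishes at zero reserves. For two lines with Sharpe ratios $\lambda_1\ge\lambda_2$, correlation $\rho$ and discount rate $\delta$, collaboration improves this exponent if and only if $\lambda_1(\lambda_2-\rho\lambda_1)>2\delta(1+\rho)$. For $n$ identical uncorrelated lines with drift $\mu$ and volatility $\sigma$, we show that the cost of risk is asymptotic to $\frac{4\sigma^2}{3\mu}\sqrt{n(\log\log n)^3/\log n}$. This cost is of order $\log n$ in the reference model and of order $n$ without collaboration.

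## 1 Introduction

Since de Finetti (1957), the expected discounted dividends have been a standard measure of the value of an insurance portfolio. Højgaard and Taksar (1999) maximize them for one diffusion line with proportional reinsurance. Albrecher et al. (2017) and Gu et al. (2018) consider two lines that collaborate by transferring capital to each other.

Model uncertainty enters the single-line problem in Feng et al. (2021), Chakraborty et al. (2023) and Chen et al. (2024). The closest work to ours is Boonen, Dela Vega and Garces (2026), henceforth BDG, who treat two collaborating lines. Each line has its own ambiguity aversion, and a distortion $\theta_i$ of its drift is charged in proportion to $\theta_i^2$. They interpret the charge as a weighted sum of entropy rates of the marginal distortions. Source-specific ambiguity also appears in the portfolio model of Uppal and Wang (2003).

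Assessing a model line by line raises a question that, to our knowledge, has not been asked. The distortion $\theta_i$ is a drift given the history of *all* lines. The law of Line $i$ depends only on the conditional mean of $\theta_i$ given the history of Line $i$. This mean can vanish for every $i$ even when the distortion is large. Then no test on the data of one line detects anything, and the quadratic covariations are unchanged. *How much of the gain from collaboration survives such distortions?*

Dependence uncertainty with known marginals is well studied for static risks; see Wang and Wang (2011) and Embrechts et al. (2013). Yu (2019) proves large deviation results for extremal couplings of two i.i.d. sequences. In those problems no controller reacts to the coupling. Pham et al. (2018) show that ambiguity can stop a dynamic investor from diversifying, but there the instantaneous correlation is itself unknown. In our problem it is known. Any further dependence must therefore appear as a drift, which the insurer may exploit through reinsurance.

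Our main contributions are as follows.

1. For any number of lines and any nonsingular correlation matrix, the robust value is $x^{\gamma^*+o(1)}$ as the aggregate reserve $x$ tends to zero, where $\gamma^*$ solves an explicit equation (Theorem 3.2). The models that give the upper bound make the lines *negatively* dependent over long periods.

2. We compute $\gamma^*$ for two lines and for identical uncorrelated lines, and find exactly when collaboration improves it (Corollary 3.3). Take two lines with different Sharpe ratios, both useful at small reserves in the reference model, and strictly below this threshold. Then a bounded, undetectable drift in the weaker line reduces the gain from an unbounded factor to a bounded one (Theorem 3.4).

3. For $n$ identical uncorrelated lines, we find the asymptotic cost of risk as $n\to\infty$, including its constant (Theorem 3.6). The cost per line still tends to zero, but the total cost rises from order $\log n$ to $n^{1/2-o(1)}$.

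Section 2 sets up the model and Section 3 states the results. Section 4 compares them with the case of no model uncertainty, and Section 5 gives numerical examples. The proofs are in Section 6, and Section 7 concludes. Appendix A proves a minimax lemma.

## 2 Model

### 2.1 Problem Formulation

Let $n\ge2$ and let $W$ be the coordinate process on $C([0,\infty);\mathbb R^n)$. Under the reference measure $\mathbb P$, it is a Brownian motion with positive definite correlation matrix $\Gamma=(\rho_{ij})$. Its filtration $\{\mathcal F_t\}$ is made right-continuous and completed with the null sets of every finite horizon.

Line $i$ has drift $\mu_i>0$, volatility $\sigma_i>0$ and Sharpe ratio $\lambda_i:=\mu_i/\sigma_i$. We label the lines so that $\lambda_1=\max_i\lambda_i$, and write $Y(t):=\lambda t+W(t)$.

As in BDG, reinsurance is cheap and transfers between lines are free. Only the aggregate reserve then matters, and dividends are paid through the line of greatest weight. We normalize this weight to one. A strategy $u=(\pi,C)$ produces the aggregate reserve
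$$X(t)=x+\sum_{i=1}^n\int_0^t\sigma_i\pi_i\,\mathrm dY_i-C(t).$$

**Definition 2.1.** A strategy is *admissible* if the retention $\pi$ is progressively measurable with values in $[0,1]^n$, the cumulative dividend process $C$ is adapted, nondecreasing and right-continuous with $C(0-)=0$, and $X\ge0$.

Ruin corresponds to staying at $X=0$ with $\pi=0$.

**Definition 2.2.** A probability measure $\mathbb Q$ is *undetectable* if

(i) $\mathbb Q$ is equivalent to $\mathbb P$ on $\mathcal F_T$ for every $T<\infty$;

(ii) under $\mathbb Q$, each process $W_i$ has the law of a standard Brownian motion.

We denote the convex set of these measures by $\mathcal Q$.

Given a discount rate $\delta>0$, put $J(u,\mathbb Q):=\mathbb E^{\mathbb Q}\int_{[0,\infty)}e^{-\delta t}\,\mathrm dC(t)$. The robust value and the reference value are
$$U(x):=\sup_u\inf_{\mathbb Q\in\mathcal Q}J(u,\mathbb Q),\qquad V(x):=\sup_uJ(u,\mathbb P).$$
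Let $V_1$ be the value of Line 1 operating alone. A strategy that uses and observes only Line 1 has the same payoff under every $\mathbb Q\in\mathcal Q$. Hence
$$V_1(x)\le U(x)\le V(x)\le x+\sum_i\mu_i/\delta .$$

**Remark 2.3.** By Girsanov's theorem, every $\mathbb Q\in\mathcal Q$ is a drift distortion of $\mathbb P$. The penalty of BDG charges for this drift. A penalty based on the relative entropies of the laws of the $W_i$ does not. Thus $U$ bounds the value under any penalty of the latter kind from above, however small the ambiguity aversions are.

### 2.2 A Minimax Lemma

The next lemma lets us bound $U$ from below by strategies that depend on $\mathbb Q$. Write $\xi^u_T:=\int_{[0,T]}e^{-\delta t}\,\mathrm dC(t)$.

**Lemma 2.4.** *For all finite $T,K>0$,*
$$U(x)\ge\inf_{\mathbb Q\in\mathcal Q}\sup_u\mathbb E^{\mathbb Q}[\xi^u_T\wedge K].$$

*Proof.* See Appendix A. ∎

## 3 Analytical Results

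### 3.1 The Case of Small Reserves

For $y\in\mathbb R^n_+$, write $|y|:=\sum_iy_i$ and $d(y):=(2\max_iy_i-|y|)^+$. Thus $d(y)$ is the part of the largest exposure that all the other exposures together cannot offset. Define
$$\Psi(v):=\sup_{y\in\mathbb R^n_+}\{2v\cdot y-y^\top\Gamma y\},\qquad
G(\gamma):=\sup_{y\in\mathbb R^n_+}\Big\{2\lambda\cdot y-\frac{y^\top\Gamma y}{\gamma}+d(y)^2\Big\},\tag{3.1}$$
and
$$\gamma_{\mathbb P}:=\frac{2\delta}{2\delta+\Psi(\lambda)},\qquad\gamma_1:=\frac{2\delta}{2\delta+\lambda_1^2}.$$
These two exponents belong to the reference model and to Line 1 alone, respectively; see Section 4. A smaller exponent means a larger value near zero.

**Lemma 3.1.** *The equation $G(\gamma)=2\delta$ has a unique solution $\gamma^*$ in $(0,1)$, and $\gamma_{\mathbb P}\le\gamma^*\le\gamma_1$. If $\gamma_{\mathbb P}<\gamma_1$, then $\gamma_{\mathbb P}<\gamma^*$.*

**Theorem 3.2.** *For every $n\ge2$ and every positive definite correlation matrix $\Gamma$,*
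$$\lim_{x\downarrow0}\frac{\log U(x)}{\log x}=\gamma^*.$$

**Corollary 3.3.**

*(i) Let $n=2$ and $\rho:=\rho_{12}$. Then $\gamma^*=\gamma_1$ if and only if*
$$\lambda_1(\lambda_2-\rho\lambda_1)\le2\delta(1+\rho).\tag{3.2}$$
*If (3.2) fails, then $\gamma^*$ is the unique solution in $(0,\frac{1-\rho}2)$ of*
$$\frac{(\lambda_1+\lambda_2)^2}{1+\rho}+\frac{(\lambda_1-\lambda_2)^2}{1-\rho-2\gamma}=\frac{4\delta}\gamma.\tag{3.3}$$

*(ii) If $\Gamma$ is the identity and all Sharpe ratios equal $\lambda_1$, then*
$$\gamma^*=\frac{2\delta}{\max\{n\lambda_1^2,\ \lambda_1^2+2\delta\}}.$$
*In particular, $\gamma^*=\gamma_1$ if and only if $(n-1)\lambda_1^2\le2\delta$.*

Strictly below the threshold (3.2), we can compare the values themselves.

**Theorem 3.4.** *Let $n=2$, $\lambda_1>\lambda_2$ and $0<\lambda_1(\lambda_2-\rho\lambda_1)<2\delta(1+\rho)$. There exist $\mathbb Q\in\mathcal Q$ and $K<\infty$ such that*
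$$V_1(x)\le U(x)\le\sup_uJ(u,\mathbb Q)\le KV_1(x)\qquad\text{for all }x>0.$$
*Under $\mathbb Q$, in the joint filtration, $W_1$ has no drift and $W_2$ has a bounded drift. In contrast, $V(x)/V_1(x)\to\infty$ as $x\downarrow0$.*

**Remark 3.5.** The threshold has a simple reading when $\rho=0$. A thinly capitalized Line 1 owes its value to lucky runs, on which $W_1$ grows at rate $2\delta/\lambda_1$. Line 2 earns nothing while $W_2$ falls at rate $\lambda_2$. If $\lambda_2<2\delta/\lambda_1$, such bad runs are more common than the lucky ones. The two can then be made to coincide without changing the law of either line.

### 3.2 The Case of Many Lines

Suppose that $\Gamma$ is the identity, $\mu_i=\mu$ and $\sigma_i=\sigma$. If the lines were riskless, the insurer would be worth $x+n\mu/\delta$. We define the *cost of risk* by
$$c_n:=\inf_{x\ge0}\Big\{x+\frac{n\mu}\delta-U(x)\Big\}.$$
Since $U(x)-x$ is nondecreasing, this is also the limit of the shortfall as $x\to\infty$.

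**Theorem 3.6.** *For identical uncorrelated lines and fixed $\mu,\sigma,\delta>0$,*
$$c_n\sim\frac{4\sigma^2}{3\mu}\sqrt{\frac{n(\log\log n)^3}{\log n}}\qquad\text{as }n\to\infty.$$

**Remark 3.7.** The harmful models in Theorem 3.6 contain short, unannounced periods in which almost no line earns a profit. Such a period continues only while the aggregate result keeps falling. In all three theorems, the harmful models do not depend on the strategy. The upper bounds on the value therefore hold even if the insurer is told which model applies.

## 4 The Case of No Model Uncertainty

We use the following result of Højgaard and Taksar (1999). For one line with parameters $(\mu,\sigma)$, put $\gamma=2\delta/(2\delta+\mu^2/\sigma^2)$. The value function is concave and equals a positive multiple of $x^\gamma$ near zero. It equals $x+\mu/\delta-b$ above the dividend barrier
$$b=\frac{(1-\gamma)\sigma^2}{\mu}+\frac{\log(-r_-/r_+)}{r_+-r_-},$$
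where $r_-<0<r_+$ solve $\frac12\sigma^2r^2+\mu r=\delta$. In particular, $V_1(x)$ is a multiple of $x^{\gamma_1}$ near zero.

For $z\in\mathbb R^n_+\setminus\{0\}$, let $\bar x:=\min_i\sigma_i/z_i$. Starting from $x<\bar x$, the *proportional strategy* $z$ takes $\sigma_i\pi_i=z_iX$ until $X$ reaches $\bar x$, and then pays everything out. Until then,
$$X(t)=x\exp\big(g(z)t+z\cdot W(t)\big),\qquad g(z):=\lambda\cdot z-\tfrac12z^\top\Gamma z.\tag{4.1}$$
If $(1-\gamma_{\mathbb P})z$ attains $\Psi(\lambda)$, then $e^{-\delta t}X(t)^{\gamma_{\mathbb P}}$ is a bounded $\mathbb P$-martingale up to that time. Hence
$$V(x)\ge\bar x\,(x/\bar x)^{\gamma_{\mathbb P}}.\tag{4.2}$$
For two lines, $\gamma_{\mathbb P}$ is the exponent in Section 4 of BDG.

The first-order conditions for $\Psi(\lambda)$ show that $\gamma_{\mathbb P}<\gamma_1$ exactly when $\lambda_j>\rho_{1j}\lambda_1$ for some $j$. In that case, Lemma 3.1, Theorem 3.2 and (4.2) give $U(x)/V(x)\to0$ as $x\downarrow0$.

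For $n$ identical uncorrelated lines, equal retentions minimize the variance for a given drift. The reference problem therefore reduces to one line with parameters $(n\mu,\sqrt n\,\sigma)$. Its cost of risk is its barrier, which is asymptotic to $\frac{\sigma^2}{2\mu}\log n$. Without collaboration the cost is $nb$. Theorem 3.6 lies strictly between these two orders.

## 5 Numerical Illustrations

The first three rows of Table 1 use the base parameters of BDG, namely $\lambda_1=8/3$, $\lambda_2=2$ and $\delta=0.5$. In the reference model, Line 2 improves the exponent when $\rho<0.75$. By (3.2), it improves the robust exponent only when $\rho<39/73\approx0.534$. Their base correlation $\rho=0.6$ is therefore covered by Theorem 3.4.

The last three rows use identical uncorrelated lines with Sharpe ratio $0.2$ and $\delta=0.06$. Here four collaborating lines guarantee no better exponent than one.

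| Case | $\gamma_{\mathbb P}$ | $\gamma^*$ | $\gamma_1$ |
|---|---|---|---|
| $\rho=0$ | 0.0826 | 0.0896 | 0.1233 |
| $\rho=0.3$ | 0.1032 | 0.1131 | 0.1233 |
| $\rho=0.6$ | 0.1196 | 0.1233 | 0.1233 |
| $n=2$ | 0.6000 | 0.7500 | 0.7500 |
| $n=4$ | 0.4286 | 0.7500 | 0.7500 |
| $n=10$ | 0.2308 | 0.3000 | 0.7500 |

*Table 1: Reference, robust and stand-alone exponents.*

## 6 Proof of Main Results

Let $\Phi$ be the standard normal distribution function and $\bar\Phi:=1-\Phi$. We repeatedly use
$$\bar\Phi(s+v)\le e^{-sv-v^2/2}\,\bar\Phi(s),\qquad s,v\ge0.\tag{6.1}$$

### 6.1 Proof of Lemma 3.1 and Corollary 3.3

The triangle inequality in $L^2(\mathbb P)$ gives $d(y)^2\le y^\top\Gamma y$. Since $\Gamma$ is positive definite, the inequality is strict when $y$ has at least two positive coordinates. Using this, and also restricting $y$ to the first axis, we obtain
$$\frac{\gamma\lambda_1^2}{1-\gamma}\le G(\gamma)\le\frac{\gamma\Psi(\lambda)}{1-\gamma},\qquad0<\gamma<1.$$
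The supremum in $G$ is attained at some $y\ne0$, so $G$ is strictly increasing. It is convex in $1/\gamma$, hence continuous. This proves the first part of Lemma 3.1. If $\gamma^*=\gamma_{\mathbb P}$, a maximizer must satisfy $d(y)^2=y^\top\Gamma y$. It then lies on an axis, so $\gamma^*=\gamma_1$. This proves the second part.

For Corollary 3.3(i), put $p=y_1+y_2$ and $q=y_1-y_2$, so that $|q|\le p$. The objective of $G$ becomes
$$(\lambda_1+\lambda_2)p-\frac{1+\rho}{2\gamma}p^2+(\lambda_1-\lambda_2)q-\frac{1-\rho-2\gamma}{2\gamma}q^2.$$
If $2\gamma\ge1-\rho$, its maximum is attained on the axis $q=p$. Otherwise it is concave. In both cases, the best point on that axis, $y=(\gamma\lambda_1/(1-\gamma),0)$, is a global maximizer if and only if the derivative in $y_2$ is nonpositive there. At $\gamma=\gamma_1$, this derivative equals
$$2\big[\lambda_2-\rho\lambda_1-2\delta(1+\rho)/\lambda_1\big],$$
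which gives (3.2). If $\gamma^*<\gamma_1$, no maximizer at $\gamma^*$ lies on an axis. Hence $2\gamma^*<1-\rho$, and unconstrained maximization gives (3.3). The two sides of (3.3) are monotone in opposite directions, so the solution is unique.

For part (ii), write $d(y)^2=\max_i\sup_{s\ge0}\{2s(2y_i-|y|)-s^2\}$ and maximize over $y$ first. This gives
$$G(\gamma)=\sup_{s\ge0}\Big\{\gamma(\lambda_1+s)^2+\gamma(n-1)\big((\lambda_1-s)^+\big)^2-s^2\Big\}.$$
On $[0,\lambda_1]$, the expression is nonincreasing if $\gamma n\le1$ and convex otherwise, so it is largest at an endpoint. On $[\lambda_1,\infty)$, it is at most $\gamma\lambda_1^2/(1-\gamma)$. Hence $G(\gamma)=\gamma\lambda_1^2\max\{n,1/(1-\gamma)\}$. ∎

### 6.2 Proof of Theorem 3.2

Put $k:=\sqrt{2\log(2n)}$.

**Part I: lower bound on $U$.** Let $y$ attain $G(\gamma^*)$, and set $z:=y/\gamma^*$ and $s:=d(y)$. The equation $G(\gamma^*)=2\delta$ reads $\gamma^*g(z)+s^2/2=\delta$. Therefore
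$$v:=g(z)+s\,d(z)=\frac{\delta+s^2/2}{\gamma^*}>0.$$
Use the proportional strategy $z$. Let $z_i$ be a largest coordinate of $z$, and define $T$ by $vT-k|z|\sqrt T=\log(\bar x/x)$. Consider the event
$$\mathcal E:=\big\{W_i(T)\ge sT,\ \ W_j(T)\ge-sT-k\sqrt T\text{ for all }j\ne i\big\}.$$
On $\mathcal E$ we have $z\cdot W(T)\ge s\,d(z)T-k|z|\sqrt T$. By (4.1), the reserve reaches $\bar x$ by time $T$.

For every $\mathbb Q\in\mathcal Q$, a union bound and (6.1) give
$$\mathbb Q(\mathcal E)\ge\bar\Phi(s\sqrt T)-(n-1)\bar\Phi(s\sqrt T+k)\ge\tfrac12\bar\Phi(s\sqrt T).$$
Since $T\sim\log(1/x)/v$, it follows that
$$U(x)\ge\tfrac12\bar x\,e^{-\delta T}\bar\Phi(s\sqrt T)=x^{\gamma^*+o(1)}.$$

**Part II: upper bound on $U$.** Fix $\gamma\in(0,\gamma^*)$, and choose $\varepsilon\in(0,1)$ such that $\gamma':=\gamma/(1-\gamma\varepsilon^2)<\gamma^*$.

*The model.* We adapt the tail coupling of Wang and Wang (2011). Let $I$ be uniform on $\{1,\dots,n\}$, and let $\eta$ be independent of $I$ and uniform on $(0,1/n)$. Set
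$$\zeta_I:=S:=\Phi^{-1}(1-\eta),\qquad\zeta_j:=\Phi^{-1}((n-1)\eta)\quad(j\ne I).$$
Each coordinate of $\zeta$ is standard normal, and $S\ge0$. Moreover, $\zeta_j\le2k-S$ for $j\ne I$. This follows from (6.1) if $S\ge k$, and from $\zeta_j\le S$ otherwise. Consequently,
$$y\cdot\zeta\le S\,d(y)+2k|y|,\qquad y\in\mathbb R_+^n.\tag{6.2}$$

Divide time into blocks of length $h$. Under $\mathbb P$, the normalized increments $Z^j:=(W(jh)-W((j-1)h))/\sqrt h$ are independent of the bridges of $W$ within the blocks. Take independent copies $\zeta^1,\zeta^2,\dots$ of $\zeta$. Given these, let $\mathbb Q^\zeta$ keep the bridges as under $\mathbb P$ and make the $Z^j$ independent with laws $N(\sqrt{1-\varepsilon^2}\,\zeta^j,\varepsilon^2\Gamma)$.

Let $\mathbb Q$ be the average of $\mathbb Q^\zeta$. Under $\mathbb Q$, the $Z^j$ are i.i.d., with standard normal coordinates and a bounded positive density. Hence $\mathbb Q\in\mathcal Q$.

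*A fractional moment.* The conditional mean of the increment of $Y/\sqrt h$ over block $j$ is $v^j:=\sqrt h\,\lambda+\sqrt{1-\varepsilon^2}\,\zeta^j$. Quadratic programming duality gives a vector $m^j\le0$ such that
$$\Psi(v^j)=(v^j-m^j)^\top\Gamma^{-1}(v^j-m^j).$$
Let $\mathbb M^\zeta$ be the law under which $Y$ has covariance $\Gamma$ and constant drift $m^j/\sqrt h$ on block $j$. Since $\pi\ge0$, the process $X+C$ is a supermartingale under $\mathbb M^\zeta$. Thus $\mathbb E^{\mathbb M^\zeta}C(Nh)\le x$ for every strategy and every integer $N$. Hölder's inequality on $\mathcal F_{Nh}$ and a Gaussian integral give
$$\mathbb E^{\mathbb Q^\zeta}[C(Nh)^\gamma]\le x^\gamma\Big(\mathbb E^{\mathbb M^\zeta}\Big[\Big(\frac{\mathrm d\mathbb Q^\zeta}{\mathrm d\mathbb M^\zeta}\Big)^{\frac1{1-\gamma}}\Big]\Big)^{1-\gamma}=x^\gamma\prod_{j=1}^NK_0\,e^{\gamma'\Psi(v^j)/2},\tag{6.3}$$
where $K_0$ depends only on $n$, $\gamma$ and $\varepsilon$.

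We have $\gamma'\Psi(v)=\sup_{y\ge0}\{2v\cdot y-y^\top\Gamma y/\gamma'\}$. Combining (6.2) with $2\sqrt{1-\varepsilon^2}\,S\,d(y)\le d(y)^2+(1-\varepsilon^2)S^2$, and rescaling $y$, yields
$$\gamma'\Psi(v^1)\le\Big(\sqrt h+\frac{2k}{\min_i\lambda_i}\Big)^2G(\gamma')+(1-\varepsilon^2)S^2.$$
The density of $S$ is at most $n$ times the normal density, so $e^{(1-\varepsilon^2)S^2/2}$ is integrable. Since $G(\gamma')<2\delta$, we can fix $h$ so large that averaging (6.3) gives
$$\mathbb E^{\mathbb Q}[C(Nh)^\gamma]\le x^\gamma e^{\delta'Nh}\tag{6.4}$$
for some $\delta'\in(0,\delta)$ and all $N$ and $u$.

*The first moment.* The likelihood ratio of $\mathbb Q$ to $\mathbb P$ over one block is at most $Ke^{K\|Z^1\|^2}$ for some $K$. The coordinates of $Z^1$ are standard normal under $\mathbb Q$, so this ratio lies in $L^r(\mathbb P)$ for some $r>1$. For $x\le1$, the bound $C\le X+C$ shows that every $L^p(\mathbb P)$ norm of $C(Nh)$ is $O(N)$, uniformly in $u$. By Hölder's inequality,
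$$\mathbb E^{\mathbb Q}[C(Nh)^p]\le K_pN^pe^{cN},\qquad p>1,$$
with $c$ independent of $p$.

Interpolate this with (6.4), giving (6.4) the weight $\vartheta=(p-1)/(p-\gamma)$. For large $p$, we obtain $\mathbb E^{\mathbb Q}C(Nh)\le K'x^{\vartheta\gamma}e^{\delta''Nh}$ with $\delta''<\delta$. Therefore
$$J(u,\mathbb Q)\le\sum_{N\ge1}e^{-\delta(N-1)h}\,\mathbb E^{\mathbb Q}C(Nh)\le K''x^{\vartheta\gamma}$$
for all $u$ and $x\le1$. Letting $p\to\infty$ and then $\gamma\uparrow\gamma^*$ completes the proof. ∎

### 6.3 Proof of Theorem 3.4

Write $\gamma:=\gamma_1$, and define the positive constants
$$\alpha:=\lambda_2-\rho\lambda_1,\qquad\alpha':=(1-\rho)\lambda_1,\qquad c:=\frac{2\delta}{\lambda_1}-\frac\alpha{1+\rho}.$$
With $p(s):=1/(1+e^{cs})$, define the bounded smooth functions
$$a:=-\alpha'p,\qquad b:=-\alpha(1-p)+(\lambda_1-\lambda_2)p,\qquad f:=a-b.$$
Since $f(-\infty)<0<f(+\infty)$, there is a probability density $\nu$ with $(1+\rho)\nu'/\nu=-f$.

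**Part I: the model.** Let $(B_1,B_2)$ be a Brownian motion with correlation $\rho$, and let $S(0)$ be independent of it with density $\nu$. Set
$$\mathrm dS=-f(S)\,\mathrm dt+\mathrm d(B_1+B_2),\qquad W_1:=B_1,\qquad W_2(t):=B_2(t)-\int_0^tf(S)\,\mathrm ds.$$
Let $\mathbb Q$ be the law of $W$. Only $W_2$ has a drift, and it is bounded. In particular, $\mathbb Q$ is equivalent to $\mathbb P$ on finite horizons.

That $W_2$ is a Brownian motion in law is a form of Burke's theorem; see O'Connell and Yor (2001) and, for general potentials, O'Connell and Ortmann (2012). We give the short argument. Put
$$\widehat N(t):=S(t)-S(0)-\int_0^tf(S)\,\mathrm ds.$$
The stationary one-dimensional diffusion $S$ is reversible. Applying this on $[0,T]$ shows that $t\mapsto\widehat N(T-t)-\widehat N(T)$ has the law of $B_1+B_2$. Hence $\widehat N$ is a Brownian motion with variance rate $2(1+\rho)$. It is a function of $S$, so it is independent of $B_1-B_2$. Thus $W_2=\frac12(\widehat N-(B_1-B_2))$ is a standard Brownian motion, and $\mathbb Q\in\mathcal Q$.

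**Part II: a supersolution.** Let
$$\psi(s):=(1+e^{-cs})^{\alpha'/((1+\rho)c)}\ge1,$$
so that $(1+\rho)\psi'/\psi=a$. The logarithmic derivative of $\psi\nu$ is $b/(1+\rho)$. Since $b(+\infty)<0<b(-\infty)$, the function $\psi\nu$ is integrable.

Take $0<x<1/2$ and any strategy. Put $\widetilde X:=X+x$ and $z_i:=\sigma_i\pi_i/\widetilde X$. By Itô's formula, the drift of $\widetilde X^\gamma\psi(S)$ before dividends, divided by $\widetilde X^\gamma\psi(S)$, is
$$\gamma\,z\cdot(\lambda_1+a,\lambda_2+b)-\frac{\gamma(1-\gamma)}2z^\top\Gamma z+\frac{ab}{1+\rho}+a'.\tag{6.5}$$
Here $(\lambda_1+a,\lambda_2+b)^\top=\lambda_1\Gamma(1-p,p)^\top$ and $\gamma/(1-\gamma)=2\delta/\lambda_1^2$. Maximizing over $z$ bounds the first two terms together by
$$\delta-\frac{2\delta}{\lambda_1}\alpha'p(1-p).$$
Also, $ab\le\alpha\alpha'p(1-p)$ and $a'=c\alpha'p(1-p)$. By the choice of $c$, the expression (6.5) is at most $\delta$.

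Let $T:=\inf\{t:\widetilde X(t)>1\}$. There are no upward jumps, so $\widetilde X(T)=1$ when $T<\infty$. On $(0,1]$, the derivative of $y\mapsto y^\gamma\psi(s)$ is at least $\gamma$. Localization and Fatou's lemma give
$$\mathbb E\Big[e^{-\delta T}+\gamma\int_{[0,T]}e^{-\delta t}\,\mathrm dC\Big]\le(2x)^\gamma\int\psi\nu.$$
The drift of $X$ is at most some constant $\bar\mu$. The dividends after $T$ are therefore worth at most $e^{-\delta T}(1+\bar\mu/\delta)$. Hence $\sup_uJ(u,\mathbb Q)=O(x^\gamma)=O(V_1(x))$ as $x\downarrow0$.

For $x$ bounded away from zero, use $J(u,\mathbb Q)\le x+\bar\mu/\delta$ and $V_1(x)\ge x$. The last claim of the theorem follows from (4.2), because $\alpha>0$. ∎

### 6.4 Proof of Theorem 3.6: Upper Bound on the Cost

Rescale so that $\sigma=1$, and let $\lambda$ now denote the common Sharpe ratio. Write
$$L:=\log n,\qquad\ell:=\log L,\qquad\tau:=\frac{\ell^2}{\lambda^2L},\qquad\kappa:=\sqrt{n\tau\ell}.$$
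We must show that $c_n/\kappa\to4/3$. Note that $\lambda\sqrt{Lt}=\ell\sqrt{t/\tau}$.

Here and in Section 6.5, we fix $\varepsilon\in(0,1/4)$, then a large integer $m$ depending only on $\varepsilon$, and then let $n\to\infty$. All error terms are uniform in the model, the strategy and $x$. In this subsection, put
$$\Delta:=\frac{(1+\varepsilon)^2\tau}m,\qquad b:=\Big(\frac43(1+\varepsilon)^2+2\varepsilon\Big)\kappa,\qquad h:=\varepsilon\kappa,\qquad T:=\frac{2L}\delta.$$

Fix $\mathbb Q\in\mathcal Q$. By martingale representation and Girsanov's theorem, $\mathrm dY_i=a_i\,\mathrm dt+\mathrm dB_i$, where $B$ is a standard $n$-dimensional $\mathbb Q$-Brownian motion. Set
$$A(t):=\sum_i\int_0^ta_i^+\,\mathrm ds,\qquad M(t):=\sum_i\int_0^t\mathbf 1_{\{a_i>0\}}\,\mathrm dB_i.$$
Then $\mathrm d\langle M\rangle\le n\,\mathrm dt$. Call an interval *lean* if $A$ increases by at most $\sqrt nL^2$ on it. The marginal laws force lean intervals to be rare.

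**Lemma 6.1.** *A fixed interval of length $t\in[\Delta,m\Delta]$ is lean with probability at most $L^{-\sqrt{t/\tau}+o(1)}$.*

*Proof.* Define $q$ by $n\bar\Phi(q)=\sqrt nL^4$, so that $q\sim\sqrt L$. The number of lines for which $B_i$ falls by at least $q\sqrt t$ over the interval is binomial with mean $n\bar\Phi(q)$. By Chebyshev's inequality, it is at least half its mean, except with probability at most $n^{-1/2}$.

On a lean interval, at most $\sqrt nL^3/\sqrt t=o(\sqrt nL^4)$ lines have $\int a_i^+\,\mathrm ds>\sqrt t/L$. Outside the exceptional event, at least $n\bar\Phi(q)/4$ of the $Y_i$ therefore fall by $(q-1/L)\sqrt t$ or more.

Since $\mathbb Q\in\mathcal Q$, the expected number of such lines is $n\bar\Phi(q-1/L+\lambda\sqrt t)$. Markov's inequality and (6.1) bound the probability of a lean interval by $n^{-1/2}+4e^{-q(\lambda\sqrt t-1/L)}$. ∎

**The strategy.** Let $x\ge b+h$. Pay $x-b-h$ at once, reflect $X$ at $b+h$ by paying dividends, and retain
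$$\pi_i=\mathbf 1_{\{a_i>0\}}\min\{1,X/h\}.$$
This is a reflected equation with a Lipschitz coefficient, driven by the continuous semimartingale $A+M$. Its solution stays positive, because below $h$ it evolves as a stochastic exponential.

Define $F:=X-b-h$ when $X\ge h$, and $F:=-b+h\log(X/h)$ otherwise. Then $F(0)=0$ and $F\le0$. For $t>0$, Itô's formula gives
$$\mathrm dF=\mathrm dA+\mathrm dM-\mathrm dH-\mathrm dC,\qquad\mathrm dH:=\frac1{2h}\mathbf 1_{\{F<-b\}}\,\mathrm d\langle M\rangle.\tag{6.6}$$

**Lemma 6.2.** *For large $n$, we have $\mathbb Q(F(t)<-b)\le1/L$ for all $t\le T$.*

*Proof.* Fix $t$. If $m$ is large, the exponential martingale inequality shows that the following hold outside an event of probability $O(L^{-2})$:

- $\sup_{[0,T]}|M|\le\sqrt nL^{3/2}$;
- $M$ oscillates by at most $\varepsilon\kappa$ on each interval $[t-(j+1)\Delta,t-j\Delta]\cap[0,T]$ with $0\le j<m$.

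Assume these bounds and $F(t)<-b$. Let $r$ be the last zero of $F$ before $t$. No dividends are paid on $(r,t]$, and $H(T)\le nT/(2h)=O(\sqrt nL^{3/2})$. By (6.6), the interval $[r,t]$ is lean.

If $t-r\ge m\Delta$, then $[t-m\Delta,t]$ is lean. By Lemma 6.1, this has probability at most $L^{-1-\varepsilon+o(1)}$.

Otherwise $H(t)-H(r)=O(\kappa/\ell)$, so $M(r)-M(t)\ge b-\varepsilon\kappa$. There is then a $k<m$ such that, with $r_0:=t-k\Delta\ge0$,
$$[r_0,t]\text{ is lean}\qquad\text{and}\qquad M(r_0)-M(t)\ge\tfrac43(1+\varepsilon)^2\kappa.\tag{6.7}$$
It remains to bound the probability of (6.7) for each fixed $k$. For $1\le i\le k$, let
$$D_i:=\big(M(r_0+(i-1)\Delta)-M(r_0+i\Delta)\big)^+,\qquad w_i:=\frac{D_i^2}{2n\Delta}.$$
Given the past, $w_i$ exceeds $v$ with probability at most $e^{-v}$. Hence, given $\mathcal F_{r_0+j\Delta}$, the sum $\sum_{i>j}w_i$ exceeds $v$ with probability at most $(1+v)^me^{-v}$. Together with Lemma 6.1, this shows that for each $0\le j<k$ the event
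$$\Big\{[r_0,r_0+j\Delta]\text{ is lean},\ \ \sum_{i>j}w_i>(1+\varepsilon)\ell\big(1-\sqrt{j/m}\big)\Big\}\tag{6.8}$$
has probability at most $L^{-1-\varepsilon+o(1)}$.

Suppose that $[r_0,t]$ is lean and none of the events (6.8) occurs. We have $\int_0^1(1-\sqrt v)\,\mathrm d(v^{1/4})=2/3$. For large $m$, summation by parts therefore gives
$$\sum_{i\le k}(i/m)^{1/4}w_i<\tfrac23(1+\varepsilon)^2\ell.$$
Also $\sum_{i\le k}(i/m)^{-1/4}\le4m/3$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{i\le k}D_i\Big)^2<2n\Delta\cdot\frac{4m}3\cdot\frac23(1+\varepsilon)^2\ell=\frac{16}9(1+\varepsilon)^4\kappa^2.$$
This excludes (6.7). A union bound over $j$ and $k$ completes the proof. ∎

**The payoff.** Since $F\le0$ and $F(0)=0$, integration by parts gives $\int_0^Te^{-\delta t}\,\mathrm dF\le0$. By (6.6),
$$\xi_T^u\ge x-b-h+I-\int_0^Te^{-\delta t}\,\mathrm dH,\qquad I:=\sum_i\int_0^Te^{-\delta t}\big(\mathrm dY_i-\mathbf 1_{\{a_i\le0\}}\,\mathrm dB_i\big).$$
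The marginal laws give $\mathbb E^{\mathbb Q}I=n\lambda(1-n^{-2})/\delta$. With Itô's isometry, they also bound $\mathbb E^{\mathbb Q}I^2$ uniformly in $\mathbb Q$. We can thus choose $K=K(n,x)$ such that $\mathbb E^{\mathbb Q}(x+I-K)^+\le1$ for all $\mathbb Q\in\mathcal Q$.

By Lemma 6.2, the term involving $H$ has expectation at most $n/(2h\delta L)=O(\kappa/\ell^3)$. Hence
$$\mathbb E^{\mathbb Q}[\xi^u_T\wedge K]\ge x+n\lambda/\delta-b-h-o(\kappa).$$
Lemma 2.4 now gives $c_n\le b+h+o(\kappa)$. Letting $\varepsilon\downarrow0$ proves that $\limsup c_n/\kappa\le4/3$.

### 6.5 Proof of Theorem 3.6: Lower Bound on the Cost

We now put $\Delta:=(1-\varepsilon)^2\tau/m$ and $t_j:=j\Delta$. For $1\le j\le m$, define the constants
$$w_j:=(1-\varepsilon)\ell\Big(\sqrt{\tfrac jm}-\sqrt{\tfrac{j-1}m}\Big),\qquad D_j:=\sqrt{2n\Delta w_j}.$$
As $m\to\infty$, we have $\sum_jD_j/\kappa\to\frac43(1-\varepsilon)^{3/2}$. Fix $m\ge16/\varepsilon^2$ such that $\sum_jD_j\ge\frac43(1-\varepsilon)^2\kappa$, and set
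$$b:=\Big(\frac43(1-\varepsilon)^2-2\varepsilon\Big)\kappa,\qquad\underline a:=(n\tau)^{-1/2},\qquad q:=\sqrt{L+8\ell}.$$
For large $n$, we have $\underline a<\lambda$.

**Part I: an unprofitable period.** Let $B$ be a standard $n$-dimensional Brownian motion on $[0,t_m]$. Call stage $j$, the interval $(t_{j-1},t_j]$, *bad* if $\sum_iB_i$ falls by at least $D_j$ over it.

Let $\vartheta$ be the end of the first stage that is not bad, or $t_m$ if all stages are bad. Let $\vartheta_i$ be the first time at which $|B_i|\ge q\sqrt{t_j}$, where $j$ is the current stage. Define
$$\mathrm dY_i=a_i\,\mathrm dt+\mathrm dB_i,\qquad a_i(t):=\begin{cases}\underline a&\text{if }t<\vartheta\wedge\vartheta_i,\\ \lambda&\text{otherwise.}\end{cases}$$
The law $R$ of $Y$ is exchangeable and equivalent to the reference law. Let $\varphi$ be the density of its one-line marginal with respect to the reference law of one line. We claim that
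$$\varphi\le L^{\varepsilon/4+o(1)}.\tag{6.9}$$

Suppose that $\vartheta\wedge\vartheta_1$ falls in stage $j$. Then $\vartheta_1>t_{j-1}$, and the first $j-1$ stages are bad. Moreover, $Y_1$ equals the process $Y^{(j)}$ driven by $B_1$ whose drift switches from $\underline a$ to $\lambda$ at time $t_j\wedge\vartheta_1$. This process is a function of $B_1$ alone.

At the switching time, $|B_1|\le q\sqrt{t_j}$. By Girsanov's theorem, the law of $Y^{(j)}$ therefore has density at most
$$\exp\big(\lambda q\sqrt{t_j}+\lambda^2\tau/2\big)=L^{(1-\varepsilon)\sqrt{j/m}+o(1)}.$$
Given a path of $B_1$ with $\vartheta_1>t_{j-1}$, the first $j-1$ stages are bad with probability at most
$$\prod_{i<j}\exp\Big(-\frac{(D_i-2q\sqrt\tau)^2}{2n\Delta}\Big)=L^{-(1-\varepsilon)\sqrt{(j-1)/m}+o(1)}.$$
Multiply the two bounds and sum over $j$. Since $\sqrt{j/m}-\sqrt{(j-1)/m}\le\varepsilon/4$, this proves (6.9).

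**Part II: hiding the period.** Put $p:=L^{-\varepsilon/2}$, so that $p\varphi\le1/2$ for large $n$. Let $R'$ be the one-line law with density $(1-p\varphi)/(1-p)$. Under the mixture
$$pR+(1-p)(R')^{\otimes n},\tag{6.10}$$
every line has exactly its reference law.

Under $R$, the drift $\hat a$ of $Y_1$ in its own filtration is a conditional expectation of $a_1$, so it lies in $[0,\lambda]$. The density process of the marginal satisfies $\mathrm d\varphi_t=(\hat a-\lambda)\varphi_t\,\mathrm dW_1$. Under $R'$, the drift of the line is therefore
$$\lambda+\frac{p\varphi_t}{1-p\varphi_t}(\lambda-\hat a)\in[\lambda,2\lambda].$$

We build $\mathbb Q$ from independent pieces, alternating gaps and blocks and starting with a gap. A gap has an exponential length with rate $\varepsilon/\tau$, and the reference model applies during it. A block has length $t_m$, and the increments of $Y$ in it have the law (6.10). Given the schedule, each $W_i$ is a Brownian motion and the joint law is equivalent to $\mathbb P$ on finite horizons. Hence $\mathbb Q\in\mathcal Q$.

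**Part III: the cost.** Enlarge the filtration so that the start of each block, and the component of (6.10) used in it, are revealed when the block begins. In this filtration, $\mathrm dY_i=a_i\,\mathrm dt+\mathrm dB_i$, where $B$ is a standard Brownian motion and $\underline a\le a_i\le2\lambda$.

The marginal laws imply $\mathbb E\int_0^\infty e^{-\delta t}a_i\,\mathrm dt=\lambda/\delta$. Integrating $e^{-\delta t}X(t)$ by parts gives, for every strategy,
$$x+\frac{n\lambda}\delta-J(u,\mathbb Q)\ge\mathbb E\int_0^\infty e^{-\delta t}\Big[\delta X+\underline a\sum_i(1-\pi_i)\Big]\mathrm dt.\tag{6.11}$$

Consider a block that is entered with $X\le b$ and uses the component $R$. Let $\mathcal E$ be the event that all its stages are bad and that $\sum_i\int a_i\,\mathrm dt\le\varepsilon\kappa$ over the block. All stages are bad with probability
$$\prod_j\bar\Phi\big(\sqrt{2w_j}\big)=L^{-1+\varepsilon+o(1)}.$$
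Furthermore,
$$\sum_i\int a_i\,\mathrm dt\le\frac\kappa{\sqrt\ell}+\lambda\tau\,\#\{i:\vartheta_i\le t_m\},$$
and the count has expectation at most $2mne^{-q^2/2}=2m\sqrt nL^{-4}$. By Markov's inequality, the second requirement of $\mathcal E$ fails with probability $O(L^{-4})$. Thus $\mathcal E$ has probability $L^{-1+\varepsilon+o(1)}$.

Let $N:=\sum_i\int(1-\pi_i)\,\mathrm dB_i$ over the block. On $\mathcal E$, solvency at the end of the block requires
$$0\le b+\varepsilon\kappa-\sum_jD_j-N,$$
so $N\le-\varepsilon\kappa$. Conditionally on the information at the start of the block, Itô's isometry gives
$$\mathbb E\sum_i\int(1-\pi_i)\,\mathrm dt\ge\mathbb EN^2\ge\kappa^2L^{-1+\varepsilon+o(1)}.$$
The component $R$ is used with probability $p$, and $\underline a\kappa=\sqrt\ell$. Each block entered with $X\le b$ therefore adds at least $\kappa L^{-1+\varepsilon/2+o(1)}$ in conditional expectation, discounted from its start, to the second term in (6.11).

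During gaps, blocks start at rate $\varepsilon/\tau=L^{1+o(1)}$. The product of this rate and the cost per block exceeds $\delta b$ for large $n$. By the compensation formula, the right-hand side of (6.11) is at least
$$\mathbb E\int_0^\infty e^{-\delta t}\mathbf 1_{\{t\text{ in a gap}\}}\big[\delta X+\delta b\,\mathbf 1_{\{X\le b\}}\big]\mathrm dt\ge(1-\varepsilon)b.$$
The last step holds because the expected discounted time spent in blocks is at most $t_m\varepsilon/(\tau\delta)\le\varepsilon/\delta$.

Hence $c_n\ge(1-\varepsilon)b$ for large $n$. Letting $\varepsilon\downarrow0$ gives $\liminf c_n/\kappa\ge4/3$, which completes the proof of Theorem 3.6. ∎

## 7 Conclusion

Correct models for the individual lines and correct instantaneous correlations do not secure the gain from collaboration that the reference model predicts. At small reserves, undetectable dependence worsens the exponent of the value whenever collaboration improves it in the reference model. For two lines, or for identical uncorrelated lines, it removes the improvement altogether below an explicit threshold. In a large group of identical uncorrelated lines, pooling still removes the cost of risk per line, but the total cost is nearly of order $\sqrt n$. We have not determined $U$ at intermediate reserve levels, nor the exact value when the marginal laws are also uncertain.

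## A Proof of Lemma 2.4

Let $\mathcal K$ be the set of $\mathcal F_T$-measurable $\xi$ such that $0\le\xi\le\xi^u_T\wedge K$ for some admissible $u$. It is convex, because admissible strategies form a convex set and $\xi^u_T$ is linear in $u$.

We show that $\mathcal K$ is closed in $L^2(\mathbb P)$. Let $\xi^k\in\mathcal K$ converge to $\xi$, with associated strategies $(\pi^k,C^k)$. Write $\bar X^k:=X^k+C^k$, which depends only on $\pi^k$. Since $0\le C^k\le\bar X^k$, the strategies are bounded in $L^2([0,T]\times\Omega)$. By Mazur's lemma and Doob's inequality, we may pass to convex combinations and a subsequence such that:

- $\pi^k\to\pi$ in $L^2$, and $\xi^k\to\xi$ almost surely;
- $\bar X^k$ converges uniformly on $[0,T]$, almost surely, to the process $\bar X$ generated by $\pi$;
- $C^k(t)$ converges almost surely for every $t$ in a countable dense subset of $[0,T]$.

On $[0,T)$, let $C$ be the right-continuous regularization of these limits. For $t\ge T$, set $C(t):=\bar X(T)$ and $\pi(t):=0$. The strategy $u=(\pi,C)$ is admissible, and $C^k(t)\to C(t)$ at every continuity point $t<T$. We have
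$$\xi^k\le e^{-\delta T}\bar X^k(T)+\delta\int_0^Te^{-\delta t}C^k(t)\,\mathrm dt,$$
and the right-hand side converges almost surely to $\xi^u_T$. Hence $\xi\in\mathcal K$.

It follows that $\mathcal K$ is weakly compact in $L^2(\mathbb P)$. Its elements are uniformly bounded, so $\xi\mapsto\mathbb E^{\mathbb Q}\xi$ is weakly continuous on $\mathcal K$ for each $\mathbb Q\in\mathcal Q$.

By the minimax theorem of Fan (1953), supremum and infimum can be exchanged for a function that is affine in each of two variables ranging over convex sets, provided one set is compact and the function is continuous in that variable. Therefore
$$U(x)\ge\sup_{\xi\in\mathcal K}\inf_{\mathbb Q\in\mathcal Q}\mathbb E^{\mathbb Q}\xi=\inf_{\mathbb Q\in\mathcal Q}\sup_{\xi\in\mathcal K}\mathbb E^{\mathbb Q}\xi=\inf_{\mathbb Q\in\mathcal Q}\sup_u\mathbb E^{\mathbb Q}[\xi^u_T\wedge K].\qquad∎$$
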